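# A Short Proof of the Sample Complexity of Continuous-Time Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2025a) showed that an optimistic least-squares algorithm, $\mathrm{PURE}_{\mathrm{base}}$, learns to control an unknown diffusion with suboptimality gap $\tilde O(\sqrt{(d_{\mathcal R}+d_{\mathcal F})/N})$ from $N$ measurements. Here $d_{\mathcal R}$ and $d_{\mathcal F}$ are distributional Eluder dimensions. We give a short proof of this theorem whose only non-elementary tools are Itô's formula and Ville's inequality. One supermartingale replaces three concentration arguments, and a greedy assignment of episodes to groups replaces the imported Eluder pigeonhole theorem. The resulting bound has explicit constants and is smaller by a factor of $\sqrt{\log N}$. The printed statement needs minor corrections, chiefly a dimension factor that already appears in the original appendix, and we give counterexamples showing that they are necessary.

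## 1 Introduction

In continuous-time reinforcement learning (CTRL), an agent steers a system that evolves continuously but is observed only at isolated times. A basic problem is to determine how many observations are needed to find a good policy. Zhao et al. (2025a, Theorem 4.5) gave a bound for general classes of drifts and rewards, in terms of covering numbers and distributional Eluder dimensions.

Their algorithm is simple, but its analysis passes through four imported results:

- a martingale bound comparing the empirical loss with the empirical squared error (Russo and Van Roy, 2013);
- a tail bound from the same paper, which extends this comparison beyond a finite cover;
- a second martingale bound converting empirical errors into expected errors (Zhang et al., 2021);
- a pigeonhole theorem converting errors on past policies into errors on the current one (Wang et al., 2023).

The empirical squared error, which links the first three, appears neither in the algorithm nor in the theorem. This suggests a question:

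<p align="center"><i>Can the guarantee be proved directly, without the intermediate quantities and the results that control them?</i></p>

We show that it can. Our contributions are the following.

1. We compare the empirical loss directly with the *expected* squared error, using one supermartingale. Shrinking the candidate's loss by the factor $1-1/N$ lets the same supermartingale absorb the covering error. No tail bound or truncation of the Gaussian noise is needed.
2. We obtain the Eluder step from the definition, by placing each episode with large error in the least loaded of $m$ groups. Summing the square roots of the errors directly then removes a factor of $\sqrt{\log N}$.
3. We identify the conventions under which the original statement holds, and we show that it is false without them.

## 2 Related Works

**Continuous-Time Reinforcement Learning.** Treven et al. (2023) analyzed optimistic control of deterministic systems given a calibrated model. Croissant et al. (2023) used the Eluder dimension for average-reward problems in near-continuous time. The closest work is Zhao et al. (2025a), which contains the model, algorithm and theorem studied here, and the only earlier proof of that theorem that we know. Zhao et al. (2025b) later treated a different algorithm, based on likelihoods, under a different complexity measure. Our Lemma A.1 condenses the coupling argument of Zhao et al. (2025a). The simplification lies in the other two lemmas.

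**Confidence Sets.** The standard analysis of least-squares confidence sets is due to Russo and Van Roy (2013) and, for vector observations, Osband and Van Roy (2014). Bounding a population error through an exponential moment of the excess loss is classical in likelihood estimation (Zhang, 2006). It is used in reinforcement learning by Agarwal et al. (2020) and Liu et al. (2022), and surveyed by Wang et al. (2024). Bakhtiari et al. (2026) work with Bernstein-type concentration of the excess loss, under a boundedness assumption that Gaussian measurements violate. Lemma A.2 applies the exponential-moment method to adaptive least squares. Its factor $1-1/N$ plays the role of a likelihood bracket (van de Geer, 2000).

**Eluder Dimension.** Splitting rounds into independent subsequences and then sorting the errors is an idea of Russo and Van Roy (2013); see also Foster and Rakhlin (2023, Lemma 5.1). Distributional and $\ell_1$ versions are due to Jin et al. (2021), Liu et al. (2022) and Wang et al. (2023). Lemma A.3 is a streamlined form of this argument, in which the number of groups is fixed first and the threshold is chosen to match.

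## 3 Preliminaries

**Diffusion SDE.** Let $\mathcal X\subseteq\mathbb R^d$ be the state space and $\mathcal U$ the control space, and put $\mathcal Z=\mathcal X\times\mathcal U$. A policy $\pi\in\Pi$, an initial distribution $q\in\mathcal Q$ and a drift $f\in\mathcal F$ define the process
$$
dx(t)=f(z(t))\,dt+g^*(z(t))\,dw(t),\qquad z(t)=(x(t),\pi(x(t))),\qquad x(0)\sim q .
$$
Here $w$ is a standard Wiener process in $\mathbb R^d$ and $g^*$ is a known scalar function. For a reward $b\in\mathcal R$, write
$$
R(\pi,q,f,b)=\mathbb E\int_0^T b(z(t))\,dt .
$$
The true drift $f^*\in\mathcal F$ and reward $b^*\in\mathcal R$ are unknown. As in the original work, trajectories stay in $\mathcal X$, and the algorithm's maximizers exist and are chosen measurably. All norms are Euclidean.

**Measurement Model.** Measuring the true process at time $t$ returns $z=z(t)$ together with fresh samples
$$
y\sim\mathcal N\big(f^*(z),\,g^*(z)^2\Delta^{-1}I\big),\qquad r\sim\mathcal N(b^*(z),1),
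$$
where $\Delta>0$ is fixed. Let $p_{\pi,q}$ be the law of $z$ when $t$ is uniform on $[0,T]$, and let $\mathcal P=\{p_{\pi,q}:\pi\in\Pi,\ q\in\mathcal Q\}$.

**Distributional Eluder Dimension.** Let $\Phi$ be a class of nonnegative functions on $\mathcal Z$. Call $p_1,\dots,p_k\in\mathcal P$ an *$\epsilon'$-Eluder sequence* if for each $l\le k$ some $\phi\in\Phi$ satisfies
$$
\mathbb E_{p_l}\phi>\epsilon'\qquad\text{and}\qquad\sum_{i<l}\mathbb E_{p_i}\phi\le\epsilon' .
$$
Then $\mathrm{DE}_1(\Phi,\epsilon)$ is the greatest length of such a sequence over all $\epsilon'\ge\epsilon$. Zhao et al. (2025a) print $\epsilon$ in place of $\epsilon'$ in the first inequality. That can only increase the dimension, so our upper bound holds for their version too.

## 4 Provable CTRL from Three Lemmas

The algorithm keeps least-squares confidence sets and acts optimistically. Given the measurements $(z_i,y_i,r_i)_{i<n}$, set
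$$
\mathcal L_n(f)=\sum_{i<n}\|f(z_i)-y_i\|^2,\qquad \mathcal L_n(b)=\sum_{i<n}(b(z_i)-r_i)^2 .
$$

> **Algorithm 1:** $\mathrm{PURE}_{\mathrm{base}}$ (Zhao et al., 2025a)
>
> For $n=1,\dots,N$:
> 1. Form $\mathcal F_n=\{f\in\mathcal F:\mathcal L_n(f)\le\inf_{\mathcal F}\mathcal L_n+\beta_{\mathcal F}\}$ and $\mathcal R_n=\{b\in\mathcal R:\mathcal L_n(b)\le\inf_{\mathcal R}\mathcal L_n+\beta_{\mathcal R}\}$.
> 2. Choose $(\pi_n,q_n,f_n,b_n)$ maximizing $R$ over $\Pi\times\mathcal Q\times\mathcal F_n\times\mathcal R_n$.
> 3. Run $(\pi_n,q_n)$ and take one measurement $(z_n,y_n,r_n)$ at a uniform time in $[0,T]$.
>
> Return $(\hat\pi,\hat q)=(\pi_n,q_n)$ for a uniform $n\in[N]$.

The suboptimality gap of this randomized output is
$$
\mathrm{Gap}=\frac1N\sum_{n=1}^NR_n,\qquad R_n=\sup_{\pi,q}R(\pi,q,f^*,b^*)-R(\pi_n,q_n,f^*,b^*).
$$
We use the original assumption unchanged.

**Assumption 4.1.** For all $f\in\mathcal F$ and $b\in\mathcal R$, we have $\|f\|\le1$, $|b|\le1$ and $|g^*|\le G/\sqrt{d\Delta}$, where $G>0$. The functions $f,b,g^*$ have Lipschitz constants $L_f,L_b,L_g$ for the metric $\|x-x'\|+\|u-u'\|$. Every $\pi\in\Pi$ is $L_\pi$-Lipschitz.

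**Definition 4.2.** Let $M_{\mathcal F}$ and $M_{\mathcal R}$ be the least sizes of subsets of $\mathcal F$ and $\mathcal R$ that cover them to within $N^{-2}$ in supremum norm. Set
$$
\begin{aligned}
d_{\mathcal F}&=\max\big\{1,\ \mathrm{DE}_1(\{\|f-f^*\|^2:f\in\mathcal F\},1/N)\big\},\\
d_{\mathcal R}&=\max\big\{1,\ \mathrm{DE}_1(\{(b-b^*)^2:b\in\mathcal R\},1/N)\big\},\\
K&=1+d(1+L_\pi)^2L_g^2+2(1+L_\pi)^2L_f^2,\qquad L=L_b(1+L_\pi).
\end{aligned}
$$

**Theorem 4.3.** *Let Assumption 4.1 hold, let $N\ge2$ and $\delta\in(0,1)$, and take any radii*
$$
\beta_{\mathcal F}\ge4G^2\big(\log(M_{\mathcal F}/\delta)+4\big)+N^{-2},\qquad
\beta_{\mathcal R}\ge4\big(\log(M_{\mathcal R}/\delta)+4\big)+N^{-2}. \tag{1}
$$
*Then both of the following hold with probability at least $1-\delta$.*

- *Every episode $n\in[N]$ has $f^*\in\mathcal F_n$ and $b^*\in\mathcal R_n$.*
- *The output of Algorithm 1 satisfies*
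$$
\mathrm{Gap}\le\frac{8T\sqrt{d_{\mathcal R}\beta_{\mathcal R}}+6LT^{3/2}e^{KT/2}\sqrt{(2+G^{-2})\,d_{\mathcal F}\beta_{\mathcal F}}}{\sqrt N}. \tag{2}
$$

For comparison, the original theorem takes
$$
\beta_{\mathcal F}=CG^2\log(M_{\mathcal F}N\log N/\delta),\qquad \beta_{\mathcal R}=C\log(M_{\mathcal R}N\log N/\delta)
$$
for a suitable constant $C$, and bounds the gap by
$$
O\left(\frac{T\sqrt{d_{\mathcal R}\beta_{\mathcal R}}+LT^{3/2}e^{KT/2}\sqrt{d_{\mathcal F}\beta_{\mathcal F}}}{\sqrt{N/\log N}}\right). \tag{3}
$$
For $G\ge1$, these radii satisfy (1) once $C\ge60$. So (2) gives (3) with an absolute constant and a factor of $\sqrt{\log N}$ to spare. For $G<1$, the same holds with constants depending on $G$.

*Remark 4.4.* Our $K$ is the one in Lemma B.1 and Theorem B.5 of Zhao et al. (2025a), where their result is proved. Their main text omits the factor $d$. The two versions agree if $d=1$ or $L_g=0$, or if $L_g$ in their main text is read as the Frobenius Lipschitz constant of the matrix $g^*I$. Likewise, the average $\mathrm{Gap}$ is the quantity that their proof bounds.

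The next proposition shows that no proof could avoid these conventions. It plays no part in the proof of Theorem 4.3 and is proved in Appendix B.

**Proposition 4.5.** *With the original radii, the bound (3) is false under each of the following readings:*

- *(a) the factor $d$ is dropped from $K$, even if the hidden constant may depend on $d$;*
- *(b) the Eluder dimensions are allowed to equal $0$;*
- *(c) the constants are uniform as $G\to0$;*
- *(d) the gap is $R_n$ for the sampled index $n$, with that sampling included in the probability $1-\delta$.*

### 4.1 Proof Sketch

The complete proof is in Appendix A. Write $p_n=p_{\pi_n,q_n}$.

1. **From value to model error.** Running two models on the same Wiener process bounds their difference in value by the root mean squared errors of the drift and the reward. By optimism, this bounds $R_n$ in terms of the errors of $f_n$ and $b_n$ under $p_n$.

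2. **From loss to past error.** One supermartingale gives, for all $f$ and $n$,
$$
\frac1{2+G^{-2}}\sum_{i<n}\mathbb E_{p_i}\|f-f^*\|^2\le\mathcal L_n(f)-\mathcal L_n(f^*)+\beta_{\mathcal F}.
$$
The left side is nonnegative, so $f^*\in\mathcal F_n$. The right side is at most $2\beta_{\mathcal F}$ on $\mathcal F_n$, so the total past error of $f_n$ is at most $B=2(2+G^{-2})\beta_{\mathcal F}$. Rewards are handled by the same lemma.

3. **From past error to current error.** Among any $m$ disjoint groups of past episodes, one carries error at most $B/m$. It follows that at most $m\,d_{\mathcal F}$ episodes have current error above $B/m$. Hence the square roots of the errors sum to at most $3\sqrt{d_{\mathcal F}BN}$.

## 5 Conclusion and Limitations

**Conclusion.** The guarantee for $\mathrm{PURE}_{\mathrm{base}}$ follows from a coupling, a supermartingale and a greedy assignment. This route uses none of the four results imported by the original proof, and it gives a slightly sharper bound.

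**Limitations.** We keep the idealized Gaussian measurement model and the exponential dependence on $T$. We do not treat the low-switching and low-rollout variants of the algorithm.

## A Proof of Theorem 4.3

The first lemma bounds a difference in value by the error of the model.

**Lemma A.1.** *For all $\pi\in\Pi$, $q\in\mathcal Q$, $f\in\mathcal F$ and $b\in\mathcal R$, with $p=p_{\pi,q}$,*
$$
R(\pi,q,f,b)-R(\pi,q,f^*,b^*)\le LT\sqrt{2Te^{KT}\,\mathbb E_p\|f-f^*\|^2}+T\sqrt{\mathbb E_p(b-b^*)^2}.
$$

*Proof.* Let $\hat x$ and $x$ have drifts $f$ and $f^*$, with the same initial point and the same Wiener process. Put $v=\hat x-x$. By Itô's formula, the drift of $\|v\|^2$ is
$$
\begin{aligned}
&2\langle v,f(\hat z)-f^*(z)\rangle+d\,\big(g^*(\hat z)-g^*(z)\big)^2\\
&\quad\le\|v\|^2+2\|f(\hat z)-f(z)\|^2+2\|f(z)-f^*(z)\|^2+d\,\big(g^*(\hat z)-g^*(z)\big)^2\\
&\quad\le K\|v\|^2+2\|f(z)-f^*(z)\|^2 .
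\end{aligned}
$$
So $e^{-Kt}\|v(t)\|^2$ has drift at most $2\|f(z)-f^*(z)\|^2$. Its stochastic integral part has mean zero, because $v(0)=0$ and $f,f^*,g^*$ are bounded. Hence
$$
\mathbb E\|v(t)\|^2\le2Te^{KT}\,\mathbb E_p\|f-f^*\|^2\qquad(t\le T).
$$
Now integrate $b(\hat z)-b^*(z)\le L\|v\|+(b-b^*)(z)$ over $[0,T]$, take expectations, and apply Cauchy–Schwarz to each term. ∎

The second lemma is the only concentration argument in the proof.

**Lemma A.2.** *Let $\mathcal H$ be a class of maps from $\mathcal Z$ to the unit ball of $\mathbb R^k$, covered to within $N^{-2}$ by $M$ of its members. Let $h^*\in\mathcal H$ and $\sigma>0$. In round $i$, a distribution $p_i$ is determined by the past, $z_i\sim p_i$, and $y_i=h^*(z_i)+\xi_i$. Given the past and $z_i$, suppose that $\xi_i\sim\mathcal N(0,s_i^2I)$ with $ks_i^2\le\sigma^2$. Put*
$$
\mathcal L_n(h)=\sum_{i<n}\|h(z_i)-y_i\|^2,\qquad\mathcal E_i(h)=\mathbb E_{p_i}\|h-h^*\|^2 .
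$$
*If $\beta\ge4\sigma^2(\log(M/\delta)+4)+N^{-2}$, then with probability at least $1-\delta/2$,*
$$
\frac1{2+\sigma^{-2}}\sum_{i<n}\mathcal E_i(h)\le\mathcal L_n(h)-\mathcal L_n(h^*)+\beta\qquad\text{for all }h\in\mathcal H,\ n\in[N]. \tag{4}
$$

*Proof.* Let $\lambda=1/(4\sigma^2)$, $\kappa=8\sigma^2+4$ and $\eta=1/N$. Fix $h'$ in the cover and write $v=h'(z_i)-h^*(z_i)$, so that $\|v\|\le2$. Define
$$
\begin{aligned}
X_i(h')&=\lambda\|\xi_i\|^2-\lambda(1-\eta)\|h'(z_i)-y_i\|^2\\
&=(1-\eta)\cdot\lambda\big(2\langle v,\xi_i\rangle-\|v\|^2\big)+\eta\cdot\lambda\|\xi_i\|^2 .
\end{aligned}
$$
Given the past and $z_i$, the two Gaussian integrals are
$$
\begin{aligned}
\mathbb E\,e^{\lambda(2\langle v,\xi_i\rangle-\|v\|^2)}&=e^{(2\lambda^2s_i^2-\lambda)\|v\|^2}\le e^{-\|v\|^2/(8\sigma^2)}\le\frac{8\sigma^2}{8\sigma^2+\|v\|^2}\le1-\frac{\|v\|^2}{\kappa},\\
\mathbb E\,e^{\lambda\|\xi_i\|^2}&=(1-2\lambda s_i^2)^{-k/2}\le(1-2\lambda ks_i^2)^{-1/2}\le2 .
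\end{aligned}
$$
Using convexity of the exponential and then averaging over $z_i$, we get
$$
\mathbb E\big[e^{X_i(h')}\mid\text{past}\big]\le1-\mathcal E_i(h')/\kappa+2\eta\le e^{2\eta-\mathcal E_i(h')/\kappa}.
$$
Thus $\exp\sum_{i<n}\big(X_i(h')+\mathcal E_i(h')/\kappa-2\eta\big)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality (Lemma C.1) and a union bound. With probability at least $1-\delta/2$, every $h'$ in the cover and every $n\in[N]$ satisfy
$$
\sum_{i<n}\big(X_i(h')+\mathcal E_i(h')/\kappa\big)\le\log(2M/\delta)+2. \tag{5}
$$

Given any $h\in\mathcal H$, choose $h'$ in the cover within $\eta^2$ of $h$. The inequality $(1-\eta)\|a+c\|^2\le\|a\|^2+\|c\|^2/\eta$, with $a=h(z_i)-y_i$ and $c=h'(z_i)-h(z_i)$, gives
$$
X_i(h')\ge\lambda\big(\|\xi_i\|^2-\|h(z_i)-y_i\|^2-\eta^3\big).
$$
Also $\mathcal E_i(h')\ge\mathcal E_i(h)-4\eta^2$, since $\|\cdot\|^2$ is $4$-Lipschitz on the ball of radius $2$. Substituting both into (5) and using $\kappa\ge4$,
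$$
\frac1\kappa\sum_{i<n}\mathcal E_i(h)\le\lambda\big(\mathcal L_n(h)-\mathcal L_n(h^*)+\eta^2\big)+\log(2M/\delta)+3 .
$$
Dividing by $\lambda$ gives (4), because $\lambda\kappa=2+\sigma^{-2}$. ∎

The third lemma is deterministic.

**Lemma A.3.** *Let $\Phi$ be a class of nonnegative functions, let $D=\max\{1,\mathrm{DE}_1(\Phi,1/N)\}$, and let $B\ge1$. Suppose that $\phi_n\in\Phi$ and $p_n\in\mathcal P$ satisfy*
$$
a_n:=\mathbb E_{p_n}\phi_n\le B\qquad\text{and}\qquad\sum_{i<n}\mathbb E_{p_i}\phi_n\le B\qquad(n\in[N]).
$$
*Then $\sum_{n=1}^N\sqrt{a_n}\le3\sqrt{DBN}$.*

*Proof.* We may assume that $D$ is finite. Fix $m\in[N]$ and start with $m$ empty groups. Take the indices $n$ with $a_n>B/m$ in increasing order, and add each to the group $S$ that currently minimizes $\sum_{i\in S}\mathbb E_{p_i}\phi_n$. These $m$ sums total at most $B$, so the least is at most $B/m$. Each group is therefore a $(B/m)$-Eluder sequence. Since $B/m\ge1/N$, each has at most $D$ members. Hence at most $mD$ of the $a_n$ exceed $B/m$.

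Sort the $a_n$ in decreasing order and cut the list into blocks of length $D$, numbered $0,1,2,\dots$, the last possibly shorter. Every entry of block $m\ge1$ is at most $B/m$. Therefore
$$
\sum_{n=1}^N\sqrt{a_n}\le\min\{D,N\}\sqrt B+D\sum_{1\le m\le N/D}\sqrt{B/m}\le\sqrt{DBN}+2\sqrt{DBN}.\qquad∎
$$

**Proof of Theorem 4.3.** Let $p_n=p_{\pi_n,q_n}$. Apply Lemma A.2 to $\mathcal F$ with $(k,\sigma)=(d,G)$, which is allowed since $d\,g^*(z)^2/\Delta\le G^2$. Apply it also to $\mathcal R$ with $(k,\sigma)=(1,1)$. Both conclusions hold with probability at least $1-\delta$, and we work on that event.

The left side of (4) is nonnegative, so $\mathcal L_n(f^*)\le\mathcal L_n(f)+\beta_{\mathcal F}$ for every $f\in\mathcal F$. Thus $f^*\in\mathcal F_n$, and likewise $b^*\in\mathcal R_n$. This is the first claim.

Optimism now gives $R_n\le R(\pi_n,q_n,f_n,b_n)-R(\pi_n,q_n,f^*,b^*)$. By Lemma A.1,
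$$
R_n\le LT\sqrt{2Te^{KT}}\sqrt{\mathbb E_{p_n}\|f_n-f^*\|^2}+T\sqrt{\mathbb E_{p_n}(b_n-b^*)^2}. \tag{6}
$$
Since $f_n\in\mathcal F_n$, we have $\mathcal L_n(f_n)-\mathcal L_n(f^*)\le\beta_{\mathcal F}$, and similarly for $b_n$. So (4) yields
$$
\sum_{i<n}\mathbb E_{p_i}\|f_n-f^*\|^2\le B_{\mathcal F}:=2(2+G^{-2})\beta_{\mathcal F},\qquad
\sum_{i<n}\mathbb E_{p_i}(b_n-b^*)^2\le B_{\mathcal R}:=6\beta_{\mathcal R}.
$$
By (1), both $B_{\mathcal F}$ and $B_{\mathcal R}$ exceed $4$, which bounds every squared error. Lemma A.3 therefore applies to both terms of (6):
$$
\sum_{n=1}^NR_n\le3LT\sqrt{2Te^{KT}}\sqrt{d_{\mathcal F}B_{\mathcal F}N}+3T\sqrt{d_{\mathcal R}B_{\mathcal R}N}.
$$
Dividing by $N$ and using $3\sqrt6<8$ gives (2). ∎

## B Proof of Proposition 4.5

In each example $x(0)=0$, $\mathcal R=\{b^*\}$, and $\Pi$ consists of the constant policies. We take $N$ large, and $\delta=1/2$ except in (d).

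**(a)** Let $d=14$, $\mathcal X=\mathbb R^{14}$, $\mathcal U=\{0,1\}$, $G=1$, $\Delta=1/14$, $T=\frac14\log N$ and $\varepsilon=\sqrt{2/N}$. Set
$$
g^*(x,u)=b^*(x,1)=\min\{\|x\|,1\},\qquad b^*(x,0)=\tfrac12,\qquad f^*=0,\qquad\mathcal F=\{0,\varepsilon e_1\}.
$$
Then $L_f=L_\pi=0$, $L_g=L_b=1$ and $d_{\mathcal F}=d_{\mathcal R}=1$. Dropping $d$ gives $K=2$, for which (3) is $O(N^{-1/4}\log^{5/2}N)$.

The true process stays at $0$, so controls $0$ and $1$ have values $T/2$ and $0$. Every $y_i$ equals $0$. The loss of $\varepsilon e_1$ thus stays below $2$, and this drift is never eliminated.

Let $\tau$ be the expected time in $[0,T]$ that the process with drift $\varepsilon e_1$ spends in the unit ball. Put $a=\varepsilon/12$ and $W(x)=a^2+\|x+ae_1\|^2$. By Itô's formula, the drift of $\log W$ along this process is
$$
\frac{2\varepsilon(x_1+a)}W+(g^*)^2\left(\frac{14}W-\frac{2\|x+ae_1\|^2}{W^2}\right)\ge\frac{2\varepsilon(x_1+a)+12(g^*)^2}{W}.
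$$
The right side equals $12$ in the unit ball. Outside the ball it is at least $-2\varepsilon/\|x+ae_1\|\ge-4\varepsilon$. Taking expectations and using Jensen's inequality,
$$
12\tau-4\varepsilon T\le\log\frac{\mathbb E\,W(x(T))}{W(0)}\le\log\frac{a^2+(a+\varepsilon T)^2+14T}{2a^2}=4T+O(\log T).
$$
So $\tau\le T/3+o(T)$. Under the drift $\varepsilon e_1$, control $1$ therefore has value at least $T-\tau>T/2$. The algorithm plays control $1$ in every episode, and $\mathrm{Gap}=T/2$, while (3) tends to $0$.

**(b)** Repeat (a) with $\varepsilon=\sqrt{1/N}$. The gap is again $T/2$. No squared error exceeds $1/N$, so both Eluder dimensions vanish and (3) would equal $0$.

**(c)** Let $d=T=1$, $\mathcal X=\mathbb R$, $g^*=0$ and $\mathcal U=\{0,\dots,N\}$, and let $b^*(x,u)$ be $x$ clipped to $[0,1]$. Let $\mathcal F$ consist of
$$
f^*=\tfrac12\mathbf 1\{u=0\}\qquad\text{and}\qquad f^{(j)}=f^*+\mathbf 1\{u=j\},\quad j\in[N].
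$$
Control $0$ has value $1/4$ in every model. Control $j\ge1$ has true value $0$, but value $1/2$ under $f^{(j)}$. In each episode some $j\ge1$ is still untried, and then $f^{(j)}$ has zero loss. So the algorithm never plays control $0$, and $\mathrm{Gap}=1/4$.

Every $G>0$ is admissible here. Also $d_{\mathcal F}\le N+1$, because an Eluder sequence cannot repeat a distribution. Letting $G\to0$ for fixed $N$ sends the original $\beta_{\mathcal F}$ to $0$ and reduces (3) to $O(\log N/\sqrt N)$.

**(d)** In (c), keep only the controls $0,1$ and the drifts $f^*,f^{(1)}$. Take $G=1$ and $\delta=1/(2N)$, so that (3) is $O(\log N/\sqrt N)$. The first episode has $R_1=1/4$, and it is returned with probability $1/N>\delta$. ∎

## C Technical Lemmas

**Lemma C.1** (Ville, 1939). *If $(S_n)_{n\ge1}$ is a nonnegative supermartingale with $S_1=1$, then $\Pr(\sup_nS_n\ge c)\le1/c$ for every $c>0$.*
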